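# Offline Imitation Learning with Non-expert Data and Unknown Starting States

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to non-expert transitions can make the error of offline imitation linear in the horizon $H$ with respect to the expert samples. Existing guarantees of this kind also need the initial state distribution, although independent draws from an occupancy measure do not mark which states are initial. What can be achieved when the starting states must be inferred from the non-expert data too? We determine the minimax rates. For a finite policy class, $N$ non-expert transitions leave an error of order $H^2/\sqrt N$ unless cloning is already better, even if the model is exact. For $S$ states, $M$ expert pairs, coverage $C$ and a deterministic expert within $\zeta H$ of optimal, the rate is, up to logarithms,

$$\min\left\{H,\ \frac{H^2S}{M},\ H\sqrt{\frac SM}+\sqrt{\frac{H^3SC}{N}}+\left(\frac{\zeta H^4S}{N}\right)^{1/3}\right\}.$$

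The cube root is attained by deliberately imitating a little of the non-expert. Learners that always repeat the demonstrated actions can be polynomially worse.

## 1 Introduction

Imitation learning (IL) asks for a good policy when demonstrations are available and rewards are not. What can be guaranteed depends on what else the learner has: i) with demonstrations alone, behavioral cloning (BC) has an error quadratic in the horizon [3, 4]; ii) with the MDP in hand, occupancy matching has an error linear in the horizon; iii) with logged non-expert transitions, one can fit a model and match occupancies inside it. Park and Yang [1] study iii). They show that the quadratic factor moves from the scarce expert data to the cheap non-expert data.

Their analysis assumes that occupancies in the model can be computed, which requires the initial distribution $d_0$. In their sampling model, however, no sample is marked as the start of an episode. Their best implementation also does without $d_0$ and starts its rollouts at non-expert states, a choice that raises the score on Hopper from 0.21 to 0.78 [1, Table 2]. *How far can their guarantee be improved if the starting states have to come from the non-expert data?*

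We answer this with matching upper and lower bounds. For finite policy classes, as in [1], knowledge of $d_0$ can be dropped. The factor $H^2$ on the non-expert data is then unavoidable, even with an exact model. In tabular MDPs the factor can be reduced, and the minimax rate contains a term of order $N^{-1/3}$. This term disappears if $d_0$ is known or the expert is optimal. In those cases the non-expert data are used as efficiently as in offline reinforcement learning (RL) with rewards. In the general case, an optimal learner must sometimes depart from the expert's action at states where it has seen that action.

## 2 Preliminaries

We consider a finite discounted MDP with $S\ge2$ states, $A\ge2$ actions, dynamics $T$, initial distribution $d_0$ and discount $\gamma\in[1/2,1)$. Put $h=1-\gamma$ and $H=1/h$. A policy $\pi$ has occupancy $p^\pi(s,a)=h\sum_t\gamma^t\Pr^\pi(s_t=s,a_t=a)$ and value $V_r^\pi=H\,\mathbb E_{p^\pi}[r]$, for rewards $r(s,a)\in[0,1]$.

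The expert $\pi^*$ is stationary and deterministic, with occupancy $p^*$. The behavior policy $\pi^\mu$ has occupancy $\mu$. A learner may return any randomized, history-dependent policy. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

The reward is never observed, so we take the worst case over it. For $\zeta\in[0,1]$, let $\mathcal R_\zeta$ contain the rewards with $\max_\pi V_r^\pi-V_r^{\pi^*}\le\zeta H$, and define

$$\mathrm{Gap}_\zeta(\pi)=\sup_{r\in\mathcal R_\zeta}\big(V_r^{\pi^*}-V_r^\pi\big).$$

The case $\zeta=0$ describes an optimal expert. At the other end, $\mathrm{Gap}_1(\pi)=\frac H2\|p^*-p^\pi\|_1$, which is the quantity controlled by the proofs in [1].

For a function $v$ on states, write $d_0(v)=\mathbb E_{d_0}[v]$ and

$$D_v(s,a,s')=v(s)-\gamma v(s'),\qquad \bar D_v(s,a)=\mathbb E_{s'\sim T(\cdot|s,a)}[D_v].$$

Telescoping along a trajectory gives, for every policy,

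$$\mathbb E_{p^\pi}[\bar D_v]=h\,d_0(v).\tag{1}$$

**Data Assumption.** The learner receives $M$ pairs $(s,a)\sim p^*$ and $N$ triples with $(s,a)\sim\mu$ and $s'\sim T(\cdot|s,a)$. All samples are independent, and $d_0$ is not given. We write $\hat p$ and $\hat\mu$ for the two empirical distributions of pairs, and $\hat{\mathbb E}$ for the average over the triples. The data have *coverage $C$* if $p^*\le C\mu$, and *full coverage $C$* if $p^\pi\le C\mu$ for every policy. All our lower bounds have full coverage, and they remain valid if the expert pairs come with next states.

## 3 Existing Algorithms

**BC.** Cloning needs neither $T$ nor $d_0$. Its guarantee is standard [3, 4].

**Lemma 1.** *A deterministic policy that agrees with the demonstrations has $\mathbb E\,\mathrm{Gap}_1\le H^2S/M$. If it is chosen from a finite class $\Pi\ni\pi^*$ of deterministic policies, then also $\mathbb E\,\mathrm{Gap}_1\le H^2(1+\ln|\Pi|)/M$.*

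**Adversarial imitation in a model.** Let $\Pi\ni\pi^*$ be a finite class of stationary policies. Let $F$ be a finite class of functions into $[-1,1]$ such that $\max_{f\in F}(\mathbb E_{p^\pi}f-\mathbb E_{p^{\pi'}}f)=\|p^\pi-p^{\pi'}\|_1$ for all $\pi,\pi'\in\Pi$. Let $T_l$ be a model with error $\epsilon_T=\mathbb E_\mu\|T-T_l\|_1$ whose occupancies satisfy $p^\pi_{T_l}\le C\mu$ for all $\pi\in\Pi$. We call this the *finite-class setting*. Given $d_0$, Theorem 3 of [1] obtains, with probability $1-\delta$,

$$\mathrm{Gap}_1\lesssim H\sqrt{\ln(|F|/\delta)/M}+H^2C\epsilon_T.\tag{2}$$

For tabular MDPs with coverage $C$, Chang et al. [2] obtain the leading terms $H\sqrt{SA/M}+H^2\sqrt{CS^2A/N}$, up to logarithms. Their algorithm also uses $d_0$.

## 4 Offline Imitation Learning without the Starting States

### 4.1 Algorithm 1

Identity (1) replaces a rollout from $d_0$ by two rollouts, one from each end of a non-expert transition. Let $v_f^\pi(s)$ be the mean of $f$ under the occupancy of $\pi$ in $T_l$ started at $s$.

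**Theorem 2.** *In the finite-class setting, with $T_l$ trained on separate data, let*

$$\hat\pi\in\arg\min_{\pi\in\Pi}\max_{f\in F}\Big|\mathbb E_{\hat p}f-H\,\hat{\mathbb E}\big[v_f^\pi(s)-\gamma v_f^\pi(s')\big]\Big|.$$

*Then with probability at least $1-\delta$,*

$$\mathrm{Gap}_1(\hat\pi)\le H\sqrt{2\Lambda/M}+H^2\sqrt{8\Lambda/N}+H^2C\epsilon_T,$$

*where $\Lambda=\ln(4|\Pi||F|/\delta)$.*

All proofs are in the Appendix. When $\epsilon_T$ decays as $N^{-1/2}$, the new term has the same order in $H$ and $N$ as the model term in (2). Neither a better model nor a better algorithm removes it.

**Theorem 3.** *For all $H\ge2$ and integers $K,M,N\ge1$, there is a family of problems in the finite-class setting with $|\Pi|=2^K$, $|F|\le4^K$, $T_l=T$ and full coverage $200$, with the following property. The problems share $\Pi$, $F$, $T$ and $\pi^\mu$, and every learner has, on one of them,*

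$$\mathbb E\,\mathrm{Gap}_1\gtrsim\min\left\{H,\ \frac{H^2K}M,\ H\sqrt{\frac KM}+H^2\sqrt{\frac KN}\right\}.$$

Lemma 1 and Theorem 2 match this bound. In particular, exact dynamics alone do not explain the advantage of adversarial imitation. For $M\approx HK$ and $N\le H^2K$, every learner loses a constant fraction of $H$, whereas (2) gives $O(\sqrt H)$ once $d_0$ is revealed.

### 4.2 Algorithm 2

The problems in Theorem 3 have many more states than samples. In tabular MDPs one can do better by choosing a policy whose value is easy to estimate.

The noise in Theorem 2 comes from the variation of the learner's value function along non-expert transitions. Along a policy's *own* transitions, its normalized value has mean squared increment $O(h)$. If the learner's occupancy is at least $\alpha\mu$, the corresponding quantity under $\mu$ is therefore $O(h/\alpha)$. Mixing in a fraction $\alpha$ of the non-expert occupancy costs $\alpha H$, and it reduces the noise from $H^2/\sqrt N$ to $\sqrt{H^3/(\alpha N)}$.

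To carry this out with $T$ and $\pi^\mu$ unknown, set

$$L=2S\ln(4AN)+\ln(1/\delta),\qquad \iota=9L/N,\qquad \tau=H\iota.$$

Let $\mathcal V$ be the set of functions from states to $[0,1]$, and let $W=\{w\ge0:\sum_aw(s,a)\le C\text{ for all }s\}$. Define

$$e_v(s,a,s')=\gamma\big(v(s)-v(s')\big)^2+h\,v(s)^2,\qquad b(v)=\sqrt{\iota\,\hat{\mathbb E}[e_v]}+\iota.$$

**Algorithm 2** (with mixing weight $\alpha$).

1. Let $\hat w$ minimize $\|w\hat\mu-\hat p\|_1$ over $w\in W$, subject to
$$\big|\hat{\mathbb E}[wD_v]-\hat{\mathbb E}[D_v]\big|\le\sqrt{C\iota\,\hat{\mathbb E}[we_v]}+C\iota+b(v)\quad\text{for all }v\in\mathcal V.\tag{3}$$
2. Return $\hat\pi(a|s)\propto(\hat w(s,a)+\alpha)\,\hat\mu(s,a)$.

The policy is arbitrary if (3) is infeasible, and at states where the normalizer vanishes. Constraint (3) says that the reweighted data and the original data have approximately the same starting distribution. It is convex in $w$. Checking it amounts to two concave maximizations over $\mathcal V$, since the square roots are seminorms of $v$.

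**Theorem 4.** *Assume coverage $C$ and let $\alpha=\min\{1,\sqrt\tau+(\zeta\tau)^{1/3}\}$. Then with probability at least $1-\delta$,*

$$\mathrm{Gap}_\zeta(\hat\pi)\lesssim H\sqrt{\frac LM}+\sqrt{\frac{H^3CL}N}+\left(\frac{\zeta H^4L}N\right)^{1/3}.$$

### 4.3 The cube-root term and its consequences

Let $\Phi(\zeta)$ denote the rate displayed in the abstract.

**Theorem 5.** *Let $S\ge8$, $C\ge200$, $H\ge2$, $M,N\ge1$ and $\zeta\in[0,1]$. For every learner there is a problem with $S$ states, two actions and full coverage $C$ on which $\mathbb E\,\mathrm{Gap}_\zeta\gtrsim\Phi(\zeta)$.*

The problems that produce the cube root share their dynamics and behavior policy. The term therefore remains when both are known.

**Corollary 6.** *For these parameters, the minimax value of $\mathbb E\,\mathrm{Gap}_\zeta$ under coverage $C$ is $\Phi(\zeta)$, up to factors logarithmic in $A$, $M$ and $N$.*

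Suppose we want a gap of $\varepsilon H$ from fewer than the $HS/\varepsilon$ demonstrations that BC needs. Up to logarithms, the necessary and sufficient sample sizes are

$$M\asymp\frac S{\varepsilon^2},\qquad N\asymp HS\left(\frac C{\varepsilon^2}+\frac\zeta{\varepsilon^3}\right).$$

For $\varepsilon<\zeta/C$, the starting states cost more data than the dynamics do.

Two comparisons explain the new term. Call a learner *obedient* if its policy always plays the demonstrated action at every state in the expert sample.

**Theorem 7.** *In the setting of Corollary 6, the following hold up to logarithmic factors.*

*i) If $d_0$ is given, the minimax value of $\mathbb E\,\mathrm{Gap}_\zeta$ is $\Phi(0)$ for every $\zeta$.*

*ii) If $d_0$ is not given and $M\ge3HS$, the minimax value of $\mathbb E\,\mathrm{Gap}_1$ over obedient learners is*

$$\min\left\{\frac{H^2S}M,\ H\sqrt{\frac SM}+\sqrt{\frac{H^3SC}N}+H^2\sqrt{\frac SN}\right\}.$$

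Part i) improves the non-expert term of [2] by a factor $\sqrt{HSA}$. Part ii) shows that departing from the demonstrations is necessary. For example, take $M=3HS$, $N=H^2S$ and $C=200$:

| Setting | Minimax gap, up to logarithms |
|---|---|
| $d_0$ known, any expert | $H^{1/2}$ |
| $d_0$ unknown, optimal expert | $H^{1/2}$ |
| $d_0$ unknown, any expert | $H^{2/3}$ |
| $d_0$ unknown, any expert, obedient learner | $H$ |

## 5 Hard Instances

The lower bounds use copies of two small blocks. Each block has two versions, indexed by a sign $\sigma$. It contains a rare state $u$, where action $j\in\{\pm1\}$ leads to $z_j$ and the expert plays $\sigma$. The states $z_\pm$, $\top$ and $\bot$ are absorbing, and the expert plays a fixed action there. The behavior policy is uniform wherever we do not specify it.

**Block I (known start).** The parameters are $\eta\le1/32$, $\theta\in\{0,\gamma\}$ and $\kappa=2/C$. The block starts at $o$, which has two actions.

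- *Go* leads to $u$ with probability $2\eta$, and to $z_j$ with probability $\frac12-\eta-j\sigma\theta\eta$.
- *Quit* leads to $\bot$ with probability $\frac12$, and to $z_j$ with probability $\frac14+j\sigma\theta\eta\frac\kappa{1-\kappa}$.

The expert goes, and the behavior policy goes with probability $\kappa$. The reward $r_\sigma$ is the indicator of $z_\sigma$.

**Block II (hidden start).** The parameters are $\beta\le1/8$, $\eta\le\beta/4$ and $\ell\in[h,1/2]$. We set $d_0(u)=2\eta$. The other starting states are as follows.

| State | $d_0$ | Action *exit* | Action *stir* |
|---|---|---|---|
| $o$ | $1-2\beta-2\eta$ | $\top$ | each of $y_\pm$ with probability $\frac12$ |
| $y_j$ | $\beta-j\sigma\eta$ | $z_j$ | each of $\bot,z_{-j}$ with probability $\ell$; each of $y_\pm$ with probability $\frac12-\ell$ |

The expert always exits. At $y_\pm$ the behavior policy exits with probability $\ell/(1+\ell)$. The reward $r_\sigma$ is the indicator of $\{z_\sigma,\top\}$.

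In Block II, the expert's action at $u$ exactly offsets the imbalance between $y_+$ and $y_-$, so its visits to $z_\pm$ reveal nothing. The behavior policy circulates between $y_\pm$ for about $1/\ell$ steps, which hides the imbalance while $Nh\ell\eta^2\lesssim1$. A learner can erase the imbalance by stirring, but it loses mass of order $\beta\ell$. With $\ell\approx\eta/\beta$, stirring costs as much as it saves, and $\eta^3\approx\beta H/N$.

## 6 Related Works

The closest works are [1] and [2], whose upper bounds appear in Section 3. Minimax bounds for IL from expert trajectories, with or without known dynamics, are given in [4, 5, 6]. The known-transition model of [4, 5] includes knowledge of $d_0$. The works [7, 8] bound both demonstrations and interactions for online learners, which observe their starting states. With rewards observed, the minimax rate of offline RL is $\sqrt{H^3SC/N}$ up to logarithms [9]. We know of no earlier minimax analysis of IL in which $d_0$ must be inferred from occupancy samples.

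Several ingredients come from earlier work. Identity (1) is standard [10], and IQ-Learn [11] uses it to avoid sampling initial states. ValueDICE [12] mixes replay data into both sides of its divergence, so that the expert remains the optimum. DemoDICE [13] regularizes toward imperfect demonstrations. Ozdaglar et al. [14] relax flow constraints to statistical accuracy, and they also use lower bounds on density ratios. Our results identify a statistical reason for such mixing and a weight that attains the minimax rate.

Algorithm 1 is a minimum-distance estimator in the sense of [15]. Lemma 9 is an empirical form of the total variance argument of [16]. A rare state feeding two absorbing states appears in [5], and our lower bounds use Assouad's method [17].

## 7 Conclusion

Non-expert data can supply the starting states as well as the dynamics. For finite policy classes, the resulting quadratic dependence on the horizon is optimal. For tabular MDPs the exact price is a cube-root term, which shrinks with the expert's suboptimality.

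The results have limitations. They concern independent samples without time stamps, since trajectories with marked first states allow $d_0$ to be estimated directly. The lower bounds assume $C\ge200$, and Algorithm 2 is tuned with $C$ and $\zeta$. Theorem 3 and the dependence on $S$ in Theorem 5 use the supremum over rewards. For $S=8$, Theorem 5 also holds with probability $1/4$ for a reward fixed in advance (Lemma 10). We do not analyze the short rollouts used in the experiments of [1].

## Appendix: Proofs

### A.1 Cloning and Algorithm 1

**Proof of Lemma 1.** By the performance difference lemma, $\mathrm{Gap}_1(\hat\pi)\le H^2q$, where $q=\Pr_{(s,a)\sim p^*}(\hat\pi(s)\ne a)$. Errors occur only at unseen states, so $\mathbb Eq\le\sum_sp^*(s)(1-p^*(s))^M\le S/M$. For a finite class, integrate the bound $\Pr(q>t)\le\min\{1,|\Pi|e^{-Mt}\}$. ∎

**Proof of Theorem 2.** By (1) applied to $\pi^\mu$, the estimate $H\hat{\mathbb E}[D_{v_f^\pi}]$ has mean $d_0(v_f^\pi)=\mathbb E_{p^\pi_{T_l}}f$. Also $|D_{v_f^\pi}|\le2$. Hoeffding's inequality and a union bound show that, with probability $1-\delta$, all these estimates are accurate to $H\sqrt{8\Lambda/N}$ and all the averages $\mathbb E_{\hat p}f$ are accurate to $\sqrt{2\Lambda/M}$. The simulation lemma [1, Lemma 6] gives

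$$\|p^\pi_{T_l}-p^\pi\|_1\le H\,\mathbb E_{p^\pi_{T_l}}\|T-T_l\|_1\le HC\epsilon_T.$$

Let $E$ be the sum of these three errors. The objective at each $\pi\in\Pi$ is within $E$ of $\|p^*-p^\pi\|_1$. Comparing $\hat\pi$ with $\pi^*$ gives $\|p^*-p^{\hat\pi}\|_1\le2E$. ∎

### A.2 Algorithm 2

For $v\in\mathcal V$ we have

$$e_v=2v(s)D_v-D_{v^2},\qquad D_v^2\le e_v\le1,\qquad e_{v^2}\le4e_v.\tag{4}$$

The identity follows by expansion. The bound on $D_v^2$ is Jensen's inequality applied to $D_v=\gamma(v(s)-v(s'))+hv(s)$. The last bound holds because squaring is 2-Lipschitz on $[0,1]$.

Let $w^*=p^*/\mu$, with $0/0=0$. Since the expert is deterministic, $w^*\in W$.

**Lemma 8 (Concentration).** *With probability at least $1-\delta$, the following hold for all $v\in\mathcal V$ and all $\psi(s,a)=w(s,a)+\phi(s)$ with $w\in W$ and $\phi\in\mathcal V$:*

- (a) $|\hat{\mathbb E}[D_v]-hd_0(v)|\le b(v)$;
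- (b) $|\hat{\mathbb E}[w^*D_v]-hd_0(v)|\le\sqrt{C\iota\hat{\mathbb E}[w^*e_v]}+C\iota$;
- (c) $|\hat{\mathbb E}[\psi(D_v-\bar D_v)]|\le\sqrt{2C\iota\hat{\mathbb E}[\psi e_v]}+2C\iota$;
- (d) $\|w^*\hat\mu-p^*\|_1\le\sqrt{C\iota}+C\iota$ and $\|\hat p-p^*\|_1\le\sqrt{2L/M}$.

*Proof.* Let $Z_1,\dots,Z_N$ be independent with $|Z_i|\le1$. Put $q=\frac1N\sum_iZ_i^2$ and $t=L/N$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $\mathbb Ee^{\lambda Z_i-\lambda^2Z_i^2}\le e^{\lambda\mathbb EZ_i}$ for $|\lambda|\le1/2$. By Markov's inequality, except with probability $2Ne^{-L}$,

$$\Big|\frac1N\sum_i(Z_i-\mathbb EZ_i)\Big|\le\min_{\lambda\in\{2^{-1},\dots,2^{-N}\}}\Big(\lambda q+\frac t\lambda\Big)\le3\sqrt{tq}+4t.$$

For the last step, take the largest grid point not exceeding $\min\{1/2,\sqrt{t/q}\}$.

Apply this to $Z_i=\chi(s_i,a_i)D_v(s_i,a_i,s_i')$, for every $v$ with values in $\{0,1/N,\dots,1\}$ and the following weights:

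- $\chi=1$ and $\chi=w^*/C$;
- every vertex $\chi$ of $W/C$ or of $\mathcal V$, conditionally on all the pairs $(s_i,a_i)$.

There are $2+(A+1)^S+2^S$ weights. The total failure probability is at most $6N(4AN)^Se^{-L}\le\delta/2$.

Rounding an arbitrary $v\in\mathcal V$ to the grid changes $D_v$ by at most $1/N$. This changes the left side by at most $2t$, and $\sqrt q$ by at most $\sqrt t$. Moreover $q\le\hat{\mathbb E}[\chi e_v]$. So for all $v\in\mathcal V$ the deviation is at most

$$3\sqrt{tq}+9t\le\sqrt{\iota\hat{\mathbb E}[\chi e_v]}+\iota.$$

Together with (1), this proves (a) and (b). The conditional deviation is convex in $\chi$ and the last bound is concave in $\chi$, so the bound extends to the convex hull of the vertices. This hull contains $\psi/(2C)$, which proves (c).

The measures in (d) are supported on the $S$ pairs $(s,\pi^*(s))$. Each norm is therefore a maximum over $2^S$ sign patterns. For the first norm apply Bernstein's inequality, using $w^*\le C$ and $\mathbb E_\mu[(w^*)^2]\le C$. For the second apply Hoeffding's inequality. The failure probability is at most $2^{S+1}e^{-L}\le\delta/2$. ∎

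We work on this event from now on, with any $\alpha\in[0,1]$. By (a) and (b), $w^*$ is feasible. The optimality of $\hat w$ and (d) give

$$\|\hat w\hat\mu-p^*\|_1\le\|w^*\hat\mu-p^*\|_1+2\|\hat p-p^*\|_1\lesssim\sqrt{L/M}+\sqrt{C\iota}+C\iota.\tag{5}$$

Set

$$\omega=\hat w+\alpha,\qquad X(v)=\hat{\mathbb E}[\omega e_v],\qquad \Delta(v)=\sqrt{C\iota X(v)}+C\iota+b(v).$$

Constraint (3) with (a) gives the first inequality below, and (c) with $\psi=\phi\omega$ gives the second. For all $v,\phi\in\mathcal V$,

$$\big|\hat{\mathbb E}[\omega D_v]-(1+\alpha)hd_0(v)\big|\le3\Delta(v),\qquad\big|\hat{\mathbb E}[\phi(s)\omega(D_v-\bar D_v)]\big|\le2\Delta(v).\tag{6}$$

By (4), we also have $\Delta(v^2)\le2\Delta(v)$.

**Lemma 9 (Total variance).** *If $v\in\mathcal V$ satisfies $\sum_a\hat\pi(a|s)\bar D_v(s,a)\ge0$ at every state, then $X(v)\lesssim hd_0(v)+C\iota+b(v)$.*

*Proof.* The conditional action distribution of the measure $\omega\hat\mu$ is $\hat\pi$. The hypothesis and $v\le1$ thus give $\hat{\mathbb E}[v(s)\omega\bar D_v]\le\hat{\mathbb E}[\omega\bar D_v]$. By (6),

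$$\hat{\mathbb E}[v(s)\omega D_v]\le\hat{\mathbb E}[\omega\bar D_v]+2\Delta(v)\le2hd_0(v)+7\Delta(v).$$

Also by (6), $-\hat{\mathbb E}[\omega D_{v^2}]\le3\Delta(v^2)\le6\Delta(v)$. The identity in (4) now gives $X(v)\le4hd_0(v)+20\Delta(v)$. To conclude, use $20\sqrt{C\iota X(v)}\le X(v)/2+200C\iota$. ∎

**Proof of Theorem 4.** Fix $r\in\mathcal R_\zeta$ and put $G=h(V_r^{\pi^*}-V_r^{\hat\pi})\le1$. We may assume that $G\ge0$ and $C\tau\le1$. Let $\hat v\in\mathcal V$ be $h$ times the value function of $\hat\pi$ in the true MDP.

*Step 1: reduction to $b(\hat v)$.* The Bellman equation reads $\sum_a\hat\pi(a|s)\bar D_{\hat v}(s,a)=h\sum_a\hat\pi(a|s)r(s,a)$. Hence, by (6),

$$h\hat{\mathbb E}[\hat wr]\le h\hat{\mathbb E}[\omega r]=\hat{\mathbb E}[\omega\bar D_{\hat v}]\le(1+\alpha)hd_0(\hat v)+5\Delta(\hat v).$$

Since $G=\mathbb E_{p^*}r-d_0(\hat v)$, it follows that

$$G\le\|\hat w\hat\mu-p^*\|_1+\alpha+5H\Delta(\hat v).$$

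Lemma 9 applies to $\hat v$ and yields $\Delta(\hat v)\lesssim\sqrt{C\iota h}+C\iota+b(\hat v)$. With (5), we obtain

$$G\lesssim\sqrt{L/M}+\sqrt{C\tau}+\alpha+Hb(\hat v).\tag{7}$$

Let $v^\circ\in\mathcal V$ be $h$ times the optimal value function, and put $\rho=v^\circ-\hat v\in\mathcal V$. Because $\sqrt{\hat{\mathbb E}[e_v]}$ is a seminorm, $b(\hat v)\le b(v^\circ)+b(\rho)$. We bound the two terms separately.

*Step 2: the optimal value.* Bellman optimality gives $\bar D_{v^\circ}\ge hr\ge0$ for every action. We can therefore repeat the proof of Lemma 9 with weight 1. Put $Y=\hat{\mathbb E}[e_{v^\circ}]$ and $\Delta_1=\sqrt{C\iota Y}+C\iota$. By (a) and (c),

$$\hat{\mathbb E}[v^\circ(s)D_{v^\circ}]\le\hat{\mathbb E}[\bar D_{v^\circ}]+2\Delta_1\le h+5\Delta_1,\qquad-\hat{\mathbb E}[D_{(v^\circ)^2}]\le2\Delta_1.$$

Thus $Y\le2h+12\Delta_1$. This gives $Y\lesssim h+C\iota$, and so $Hb(v^\circ)\lesssim\sqrt{C\tau}$.

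*Step 3: the difference.* Subtracting the two Bellman relations shows that $\rho$ satisfies the hypothesis of Lemma 9. Also $d_0(\rho)\le\zeta+G$. Since $\omega\ge\alpha$,

$$\alpha\hat{\mathbb E}[e_\rho]\le X(\rho)\lesssim h(\zeta+G)+C\iota+b(\rho).$$

Consequently,

$$b(\rho)\lesssim\sqrt{\frac\iota\alpha\big(h(\zeta+G)+C\iota+b(\rho)\big)}+\iota.$$

Solving for $b(\rho)$ gives $Hb(\rho)\lesssim\sqrt{\tau(\zeta+G)/\alpha}+C\tau+\tau/\alpha$.

*Step 4: conclusion.* Substitute Steps 2 and 3 into (7). For any constant $c$ we have $c\sqrt{\tau G/\alpha}\le G/2+c^2\tau/(2\alpha)$. Therefore

$$G\lesssim\sqrt{L/M}+\sqrt{C\tau}+\alpha+\frac\tau\alpha+\sqrt{\frac{\zeta\tau}\alpha}.$$

If the prescribed $\alpha$ equals 1, the theorem follows from $G\le1$. Otherwise $\tau/\alpha\le\sqrt\tau$ and $\sqrt{\zeta\tau/\alpha}\le(\zeta\tau)^{1/3}$, which gives the claimed bound. The event of Lemma 8 does not depend on $r$, so we may take the supremum over $\mathcal R_\zeta$. ∎

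### A.3 Lower bounds

Let $I(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. It is subadditive over independent samples and satisfies $\mathrm{TV}\le\sqrt I$ [17]. It is unchanged when we append a coordinate drawn from a common kernel. We also use

$$(\sqrt p-\sqrt q)^2\le\min\left\{|p-q|,\ \frac{(p-q)^2}{4\min(p,q)}\right\}.$$

For a block, let $I_e$ and $I_\mu$ be the distances between its two versions for one expert triple and one behavior triple. Let $g_\sigma(\pi)=h(V_{r_\sigma}^{\pi^*}-V_{r_\sigma}^\pi)$, evaluated in version $\sigma$.

**Lemma 10 (Many copies).** *Suppose that $r_\sigma\in\mathcal R_\zeta$ in version $\sigma$, that $g_+(\pi)+g_-(\pi)\ge\Gamma$ for every policy, and that $MI_e+NI_\mu\le K/4$. Take $K$ disjoint copies of the block with independent uniform signs, and start in a uniformly chosen copy. Then every learner has $\mathbb E\,\mathrm{Gap}_\zeta\ge H\Gamma/4$. If $K=1$, then also $\Pr(g_\sigma(\hat\pi)\ge\Gamma/2)\ge1/4$.*

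*Proof.* Assigning either $r_{\sigma_k}$ or the zero reward to each copy $k$ gives a member of $\mathcal R_\zeta$. Writing $\hat\pi_k$ for the policy on copy $k$, we get

$$h\,\mathrm{Gap}_\zeta(\hat\pi)\ge\frac1K\sum_k[g_{\sigma_k}(\hat\pi_k)]_+.$$

Fix all signs except $\sigma_k$. Let $P_\pm$ be the two resulting laws of the data and the learner's randomness. Each sample comes from copy $k$ with probability $1/K$, so $I(P_+,P_-)\le(MI_e+NI_\mu)/K\le1/4$. Hence $\int\min(P_+,P_-)\ge1/2$.

The expectation of the $k$th term is at least $\frac\Gamma2\int\min(P_+,P_-)\ge\Gamma/4$. For the last claim, apply the same argument to the indicators of $g_\pm\ge\Gamma/2$, whose sum is at least 1. ∎

Taking copies and adding unreachable states both preserve full coverage.

**Lemma 11 (Block I).** *For $C\ge200$, Block I has full coverage $C$, its expert is optimal for $r_\sigma$, and $g_++g_-\ge\eta/2$. Moreover:*

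- *if $\theta=0$, then $I_e\le5h\eta+8\eta^2$ and $I_\mu=0$;*
- *if $\theta=\gamma$, then $I_e\le5h\eta$ and $I_\mu\le18h\eta^2/C$.*

*Proof.* The expert's normalized value is $\gamma(\frac12-\eta-\theta\eta)+2\gamma^2\eta$. Quitting earns at most $\gamma(\frac14+\eta)\le\gamma(\frac12-2\eta)$, so the expert is optimal. Summed over the two versions, a fixed policy collects the term $2\gamma^2\eta$ at most once, whereas the expert collects it twice. Thus $g_++g_-\ge2\gamma^2\eta\ge\eta/2$.

Under the behavior policy, the terms containing $\sigma$ cancel at the first step. So $\mu$ does not depend on $\sigma$. The coverage ratio is at most $1/\kappa$ at $o$ and at most $2/\kappa=C$ at $u$. Every absorbing pair has $\mu$-mass at least $\gamma(1-\kappa)/8\ge1/18$. This proves full coverage.

The state $u$ contributes at most $4h\eta$ to $I_e$. The next-state laws of *go* are at distance at most $8\eta^2$, so they contribute at most $8h\eta^2\le h\eta$. The expert's mass at $z_j$ is

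$$\gamma\big(\tfrac12-\eta+\gamma\eta\big)+j\sigma\gamma\eta(\gamma-\theta)\ge\gamma/4.$$

These two states contribute nothing if $\theta=\gamma$, and at most $8\eta^2$ if $\theta=0$.

The behavior triples differ only in the next state from $o$, and only if $\theta=\gamma$. The laws of *quit* are at distance at most $16\eta^2\kappa^2/(1-\kappa)^2\le\kappa\eta^2$. Hence $I_\mu\le8h\kappa\eta^2+h\kappa\eta^2=18h\eta^2/C$. ∎

**Lemma 12 (Block II).** *Block II has full coverage $200$, and it satisfies $r_\sigma\in\mathcal R_{2\beta}$, $I_e\le8h\eta$ and $I_\mu\le128h\ell\eta^2$. The inequality $g_+(\pi)+g_-(\pi)\ge\eta$ holds for every policy that exits immediately from $y_\pm$. If $\beta\ell\ge2\eta$, it holds for every policy.*

*Proof.* **Distances.** The expert's mass at each $z_j$ is $\gamma(\beta+\eta)$ in both versions. Its occupancies differ only on the two pairs at $u$ and the two pairs $(y_j,\text{exit})$, by $2h\eta$ each. So $I_e\le8h\eta$.

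From either $y_j$, the behavior policy moves to each of $z_+,z_-,\bot$ with probability $\ell/(1+\ell)$. Otherwise it moves to a uniform member of $y_\pm$. Its state distribution at times $t\ge1$ is therefore independent of $\sigma$. The two versions of $\mu$ differ only at $y_\pm$, by $2h\eta$ at each.

Count only the paths that start at $o$. Since $d_0(o)\ge1/2$, $\gamma\ge1/2$ and $h\le\ell$,

$$\mu(y_j)\ge\frac{\gamma d_0(o)}4\cdot\frac h{h+3\ell}\ge\frac h{64\ell}.\tag{8}$$

Hence $I_\mu\le2(2h\eta)^2\cdot64\ell/(4h)=128h\ell\eta^2$.

**Coverage.** The ratio is at most 2 at $o$ and at $u$. Any policy exits from $y_\pm$ at most once, and stirs there at most $1/(2\ell)$ times in expectation. The corresponding occupancies are at most $h$ and $h/(2\ell)$. By (8), their behavior counterparts are at least $h/96$ and $h/(96\ell)$.

For $s\in\{z_+,z_-,\bot\}$, the flow equation gives

$$h\mu(s)\ge\gamma\frac\ell{1+\ell}\big(\mu(y_+)+\mu(y_-)\big)\ge\frac h{96}.$$

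Also $\mu(\top)\ge1/8$. Every absorbing pair thus has mass at least $1/192$.

**Values.** No policy has normalized value above $\gamma$, and the expert has value $\gamma(1-\beta-\eta)$. So $r_\sigma\in\mathcal R_{2\beta}$.

Split $g_++g_-$ according to the starting state. The state $o$ contributes a nonnegative amount, and $u$ contributes $2\eta(2\gamma-\gamma)\ge\eta$. Starting from $y_j$, let $a_k$ be the policy's occupancy of $z_k$, which does not depend on $\sigma$. The contribution of $y_j$ is

$$(\beta-\eta)(\gamma-a_j)-(\beta+\eta)a_{-j}.$$

Condition on the first action. If it is *exit*, this expression is zero. If it is *stir*, then $a_++a_-\le\gamma(1-\ell)$, and the expression is at least $\gamma((\beta+\eta)\ell-2\eta)$. This is nonnegative when $\beta\ell\ge2\eta$. ∎

**Proof of Theorem 5.** Set $K=\lfloor S/8\rfloor\ge S/16$, $x=\Phi(\zeta)/(3H)$ and $\eta=2^{-10}x$. It suffices to apply Lemma 10 with $\Gamma=\eta/2$, and for this we show that $MI_e+NI_\mu\le S/64$. Since $x\le HS/M$, we have $8Mh\eta\le S/128$. It remains to bound the other term by $S/128$.

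- If $x\le\sqrt{S/M}$, use Block I with $\theta=0$. The other term is $8M\eta^2\le2^{-17}S$.
- If $x\le\sqrt{HSC/N}$, use Block I with $\theta=\gamma$. The other term is $18Nh\eta^2/C\le2^{-15}S$.

If neither case applies, then $x^3\le\zeta HS/N$. The inequalities $x^2>S/M\ge hx$ give $x>h$. The inequalities $x^3\le\zeta HS/N<\zeta x^2$ give $x<\zeta$. Use Block II with

$$\beta=\zeta/8,\qquad\ell=\min\{1/2,\ x/\zeta\}.$$

Then $\ell\ge h$, $\eta\le\beta/4$ and $\beta\ell\ge x/16\ge2\eta$. The other term is

$$128Nh\ell\eta^2\le2^{-13}Nhx^3/\zeta\le2^{-13}S.\qquad∎$$

**Proof of Corollary 6.** For the upper bound, use BC or Algorithm 2 with $\delta=1/(2M)$, whichever has the smaller guarantee. The failure event adds at most $H/M$ to the expectation. For the lower bound, use Theorem 5. If $A>2$, add duplicate actions that neither the expert nor the behavior policy plays. ∎

**Proof of Theorem 7.** i) For $\zeta=0$, the proof of Theorem 5 uses only Block I, whose $d_0$ is known. Since $\mathrm{Gap}_\zeta\ge\mathrm{Gap}_0$, this gives the lower bound.

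For the upper bound, set $\alpha=0$ and $b\equiv0$, and replace $\hat{\mathbb E}[D_v]$ in (3) by $hd_0(v)$. The weight $w^*$ remains feasible by Lemma 8(b). Inequalities (5) and (6), Lemma 9 and Step 1 remain valid. Then (7) gives $G\lesssim\sqrt{L/M}+\sqrt{C\tau}$. Combine this with BC as before.

ii) For the upper bound, run Algorithm 2 with $\alpha=0$. Add the constraint $w(s,a)=0$ whenever $s$ was demonstrated with another action, which $w^*$ satisfies. At demonstrated states where the normalizer vanishes, play the demonstrated action. The resulting learner is obedient, as is BC. Inequality (7) and $b(\hat v)\le\sqrt\iota+\iota$ give the claim.

For the lower bound, Theorem 5 supplies all terms except $H^2\sqrt{S/N}$. For that term, take $K=\lfloor S/8\rfloor$ copies of Block II with

$$\beta=1/8,\qquad\ell=h,\qquad\eta=2^{-10}\min\{HS/M,\ H\sqrt{S/N}\}.$$

Again $MI_e+NI_\mu\le S/64$. In a given copy, each $y_j$ has expert mass at least $3h/(4S)$. Both are therefore demonstrated with probability at least $1-2e^{-9/4}>3/4$. On this event an obedient learner exits immediately, so $g_++g_-\ge\eta$. In the proof of Lemma 10, the integral of $\min(P_+,P_-)$ over this event is at least $1/4$. Hence $\mathbb E\,\mathrm{Gap}_1\ge H\eta/8$. ∎

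**Proof of Theorem 3.** Put

$$x=\tfrac12\min\big\{1,\ HK/M,\ \sqrt{K/M}+H\sqrt{K/N}\big\},\qquad\eta=2^{-10}x.$$

In both cases below, $\Pi$ consists of the $2^K$ possible experts, and $F=\{\operatorname{sign}(p^\pi-p^{\pi'}):\pi,\pi'\in\Pi\}$.

If $x\le\sqrt{K/M}$, apply Lemma 10 to Block I with $\theta=0$ and $C=200$. Here $T$, $d_0$ and $\pi^\mu$ do not depend on the signs, so neither does $F$.

Otherwise $x\le H\sqrt{K/N}$. Block II with $\beta=1/8$ and $\ell=h$ then satisfies $MI_e+NI_\mu\le K/4$. Stirring is cheap in this block, so we add a second unknown that makes it useless.

For each sign $\sigma_k$ take $J$ copies, and start uniformly among all $KJ$ copies. Give copy $(k,i)$ an independent uniform sign $\xi_{ki}$, and change its initial probabilities to

$$d_0(y_j)=\beta-j\sigma_k\eta+j\xi_{ki}\beta/2.$$

The coverage proof used only $d_0(o)\ge1/2$, so it still applies. Members of $\Pi$ differ only at the states $u$, whose initial mass is fixed. Thus the differences $p^\pi-p^{\pi'}$, and hence $F$, are the same for all signs.

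In a copy with signs $(\sigma,\xi)$, use the reward $r(\top)=1$, $r(z_m)=\frac12+\frac m4(\sigma+\xi)$, and zero elsewhere. Let $g_{\sigma,\xi}$ be the normalized gap for this reward. Averaged over the four sign pairs, $d_0(y_j)r(z_m)$ equals

$$\frac\beta2+\frac{jm}4\Big(\frac\beta2-\eta\Big).$$

This is largest at $m=j$, so on average no policy improves on exiting from $y_j$. No policy improves on the expert from $o$ either. From $u$, the expert averages $3\gamma/4$ and every fixed policy averages $\gamma/2$. The average of $g_{\sigma,\xi}(\pi)$ is therefore at least $\eta/4$. Consequently the functions $\bar g_\sigma=\frac12\sum_\xi[g_{\sigma,\xi}]_+$, which take values in $[0,1]$, satisfy $\bar g_++\bar g_-\ge\eta/2$.

Let $P_\sigma$ be the law of the data when every $\xi$ is replaced by zero. As in Lemma 10, flipping one sign $\sigma_k$ changes $P_\sigma$ by at most $1/2$ in total variation.

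Now fix a copy $(k,i)$. Condition on $\sigma$ and $\xi_{ki}$, and average over the other signs $\xi$. Each sample chooses its copy uniformly, and its law within that copy is affine in the copy's $\xi$. Except with probability $(M+N)^2/J$, the samples fall in distinct copies other than $(k,i)$. On that event their law agrees with $P_\sigma$. It follows that

$$\mathbb E\big[g_{\sigma_k,\xi_{ki}}(\hat\pi_{ki})\big]_+\ge\mathbb E_\sigma\mathbb E_{P_\sigma}\,\bar g_{\sigma_k}(\hat\pi_{ki})-\frac{(M+N)^2}J\ge\frac\eta8-\frac{(M+N)^2}J.$$

Choose $J\ge16(M+N)^2/\eta$ and average over the copies, assigning the zero reward wherever the gap is negative. This gives $\mathbb E\,\mathrm{Gap}_1\ge H\eta/16$. ∎

## References

[1] J. Park and L. Yang. Model-based offline imitation learning with non-expert data. arXiv:2206.05521, 2022.

[2] J. D. Chang, M. Uehara, D. Sreenivas, R. Kidambi and W. Sun. Mitigating covariate shift in imitation learning via offline data without great coverage. arXiv:2106.03207, 2021.

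[3] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[4] N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[5] N. Rajaraman, Y. Han, L. F. Yang, K. Ramchandran and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.

[6] D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[7] T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.

[8] S. Li, D. Zhou and W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.

[9] G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

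[10] Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

[11] D. Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*, 2021.

[12] I. Kostrikov, O. Nachum and J. Tompson. Imitation learning via off-policy distribution matching. *ICLR*, 2020.

[13] G.-H. Kim et al. DemoDICE: Offline imitation learning with supplementary imperfect demonstrations. *ICLR*, 2022.

[14] A. Ozdaglar, S. Pattathil, J. Zhang and K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861, 2022.

[15] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[16] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

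[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
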